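# Lacunary Anti-Aliasing Filters and the Information Loss of Non-Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the information rate that a filter and an $M$-fold downsampler retain about a non-Gaussian signal, at every noise level, for an explicit family of ideal alias-free filters in the limit of increasingly fine pass-bands. The signal may be any finite-variance stationary function of an i.i.d. sequence. The noise is independent and Gaussian, with a spectrum bounded and bounded away from zero. For i.i.d. signals in white noise, the formula is a scalar minimization, and one signal-independent family comes within half a nat per output sample of the best linear filter. If the marginal law also consists of finitely many atoms and a density of weight $0<d<1/M$, this family is exactly optimal in the low-noise limit. The least possible loss then tends to $\frac12[Mh_b(d)-h_b(Md)]$, where $h_b$ is the binary entropy.

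## I. Introduction

A decimation system lowers the rate of a signal with a linear time-invariant filter $H$, followed by a downsampler that keeps every $M$-th sample. The filter with the least mean-squared error passes the strongest of the $M$ frequencies that alias onto one another [2], [3]. Geiger and Kubin [1] asked which filter loses the least *information* about a signal observed in noise. For Gaussian signals they obtained the same rule, applied to the signal-to-noise ratio (SNR); see [4], [5] for related sampling problems. For non-Gaussian signals in Gaussian noise, they bounded the loss by its Gaussian value and left the actual loss, and the filter minimizing it, undetermined. For a white signal in white noise, their bound is the same for all filters it covers.

Exact non-Gaussian rates have mainly been studied for random measurement matrices. Wu and Verdú [6] identified the information dimension as the critical measurement rate, and Reeves and Pfister [7] computed the mutual information for Gaussian matrices. For Haar matrices, a formula was predicted by the replica method [8], [9]. Related formulas were proved for matrices with a Gaussian factor [10] and for rotationally invariant matrices with a narrow spectrum [11]. Universality over structured matrices with random signs was proved for convex estimators in [12]. These results do not cover a decimation system. Its filter stays fixed while the record length grows, so there is no ensemble to average over.

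This paper makes three contributions. First, we construct deterministic filters whose pass-bands have any prescribed local density, and we compute their limiting information rate at every SNR (Section III). The signal may have memory, provided it is a function of an i.i.d. sequence. Second, for i.i.d. signals in white noise, we show that these filters are within half a nat of the optimum over all filters (Section IV). Third, for sparse i.i.d. signals in white noise, we find the exact minimum of the loss in the low-noise limit (Section V). Section VI gives signals for which the ideal low-pass retains a vanishing fraction of the attainable information. Section VII states what remains open.

The proof treats widely separated frequencies as independent lattice directions and adds them one at a time. Each step combines the causal bound of Shamai, Ozarow, and Wyner [13] with a dimension-free expansion for two weakly coupled channels. The scheme draws on interpolation bounds [14], [15], the Hamilton–Jacobi approach to mean-field models [16], and regularization by weak side information [17]. The link between high-dimensional lattices and orthogonally invariant models appears heuristically in [18].

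## II. Preliminaries and Notation

Logarithms are natural, $h_b$ is the binary entropy, and $D(q\|r)$ is the binary divergence. The vectors $Z,Z',\dots$ are standard Gaussian and independent of everything else. An integral without limits is the average over all frequency variables, each uniform on $[-\pi,\pi]$. A *symbol* is a bounded measurable function with $J(-\theta)=\overline{J(\theta)}$, and $T_n(J)$ is its real $n\times n$ Toeplitz matrix. For matrices, $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt, and trace norms.

**Assumption 1.** The input is $X_n=S_n+N_n$. The signal $S_n=f((\xi_{n+k})_{k\in\mathbb Z})$ has zero mean and finite variance, where the $\xi_k$ are i.i.d., without loss of generality standard Gaussian. The noise is independent of the signal, stationary, and Gaussian. Its power spectral density $1/\gamma(\theta)$ is bounded and bounded away from zero.

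This covers i.i.d. signals, moving averages, square-integrable Volterra series, and all Gaussian signals with a spectral density.

**Definition 1.** For a real filter $H$ with bounded frequency response, let $Y_n$ be the filtered input at time $nM$. The retained rate and the relevant information loss rate of [1], both per output sample, are
$$\bar I(H)=\limsup_{n\to\infty}\tfrac1n I(S_1^{nM};Y_1^n),\qquad \bar L(H)=\lim_{n\to\infty}\tfrac1nI(S_1^{nM};X_1^{nM})-\bar I(H).$$
An *ideal alias-free filter* is the indicator $1_A$ of a symmetric set that contains exactly one of the aliases $\theta+2\pi k/M$ for almost every $\theta$.

For a random vector $S\in\mathbb R^n$, an observation $AS+Z$ has *SNR matrix* $T=A^\top A$. Its mutual information $I(T)$ and its minimum error covariance $\Phi(T)$ depend only on $T$. We use the following facts [19], [20]:

- $I$ is concave, and $\nabla I=\Phi/2$.
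- $\Phi$ is nonincreasing in the semidefinite order.
- $\Phi(T)\preceq\operatorname{Cov}S$, and $\Phi(T)\preceq T^{-1}$ for invertible $T$.

Thus, if $\operatorname{Cov}S\preceq\Lambda I$,
$$|I(T)-I(T')|\le\tfrac\Lambda2\|T-T'\|_1. \tag{1}$$
Differentiating along the segment between two random vectors $U,U'$, and bounding the estimation error by $n$, gives
$$|h(U+Z)-h(U'+Z)|\le (n\,\mathbb E|U-U'|^2)^{1/2}. \tag{2}$$

For a symbol $J\ge0$, let
$$F(J)=\lim_{n\to\infty}\tfrac1n I(T_n(J))$$
be the information rate of the signal at the frequency-dependent SNR $J$, without downsampling. The function $F$ is increasing and concave. By the facts above and Szegő's theorem, for $s\ge0$ and $J'\ge J\ge\inf J>0$,
$$F(J')\le F(J)+\tfrac12\int\log\frac{J'}{J},\qquad F(J+s)\le F(J)+\tfrac s2\,\mathbb ES_0^2. \tag{3}$$
The second inequality holds for every $J\ge0$.

**Lemma 1.** *Under Assumption 1, the limit $F(J)$ exists and $\bar L(H)=MF(\gamma)-\bar I(H)$. An ideal alias-free filter satisfies $\bar I(1_A)=MF(\gamma1_A)$, and this rate is a limit of rates of FIR filters.*

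*Proof.* See Appendix D. ∎

## III. Information Rate of Lacunary Filters

An ideal filter selects one alias at each frequency. We prescribe only the proportions in which the aliases are selected.

**Definition 2.** A *pass-band density* is a symbol $q\ge0$ with $\sum_{k=0}^{M-1}q(\theta+2\pi k/M)=1$. Let $q_-(\theta)$ be the sum of $q$ over those aliases $\theta'\in[-\pi,\pi]$ of $\theta$ with $|\theta'|<|\theta|$. For integers $K,Q\ge2$, put
$$x_{K,Q}(\theta)=\sqrt{2/K}\,\sum_{s=1}^K\cos(MQ^s\theta).$$
With $\Psi$ the standard normal distribution function, the *lacunary filter* $H_{K,Q}$ passes $\theta$ if and only if
$$q_-(\theta)\le\Psi(x_{K,Q}(\theta))<q_-(\theta)+q(\theta).$$

All aliases share the value of $x_{K,Q}$, so $H_{K,Q}$ is an ideal alias-free filter. For $M=2$ and $q=1/2$, it is a low-pass where $x_{K,Q}<0$ and a high-pass elsewhere.

**Theorem 1.** *Under Assumption 1, for every pass-band density $q$,*
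$$\lim_{K\to\infty}\limsup_{Q\to\infty}|\bar I(H_{K,Q})-R(q)|=0,$$
*where*
$$R(q)=M\inf_r\Big\{F(r\gamma)+\tfrac12\int D(q\|r)\Big\} \tag{4}$$
*and the infimum is over symbols $0\le r\le1$.*

*Proof.* See Appendix A. ∎

Passing a fraction $q$ of the frequencies thus amounts to scaling the SNR at all of them by a factor $r$, with a divergence penalty that does not depend on the signal.

For a Gaussian signal with spectrum $\sigma$, we have $F(J)=\frac12\int\log(1+J\sigma)$, and (4) becomes $\frac M2\int q\log(1+\gamma\sigma)$. This is linear in $q$ and is maximized by the energy compaction filter of [1, Cor. 1]. For other signals, $R$ need not be linear, but it is always close to a concave function.

**Corollary 1.** *Under Assumption 1, define the concave functional*
$$R_0(q)=M\inf_r\Big\{F(r\gamma)+\tfrac12\int q\log\tfrac1r\Big\}.$$
*With $A$ ranging over ideal alias-free pass-bands,*
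$$\sup_qR_0(q)-\tfrac12\log(eM)\le\sup_A\bar I(1_A)=\sup_qR(q)\le\sup_qR_0(q).$$

*Proof.* Each $R(q)$ is a limit of rates of ideal alias-free filters, and $q=1_A$ gives $H_{K,Q}=1_A$. This proves the equality. By (3),
$$F(\gamma1_A)\le F(\gamma\max(1_A,r))\le F(r\gamma)+\tfrac12\int1_A\log\tfrac1r,$$
which gives the upper bound. For the lower bound, use $D(q\|r)\ge q\log\frac1r-h_b(q)$ and $M\int h_b(q)\le Mh_b(1/M)\le\log(eM)$. ∎

The design of an alias-free filter therefore reduces to a concave maximization, up to a constant independent of the signal and the noise. This parallels the relaxation of determinant maximization by Nikolov and Singh [21].

## IV. Relevant Information Loss: White Signals

Let the signal be i.i.d. and the noise white with variance $1/\gamma$. Write $i(\rho)=I(S_0;\sqrt\rho S_0+Z)$, and let $\operatorname{mmse}(\rho)=2i'(\rho)$ be the corresponding estimation error. In this case, lacunary filters can be compared with *all* filters, including those that alias.

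**Theorem 2.** *For an i.i.d. signal of finite variance in white Gaussian noise, the lacunary filters with $q=1/M$ have the limiting rate*
$$R_*=M\min_{0<r\le1/M}\Big\{i(r\gamma)+\tfrac12D\big(\tfrac1M\big\|r\big)\Big\}. \tag{5}$$
*Moreover,*
$$R_*\le\sup_H\bar I(H)\le R_*+\frac{M-1}2\log\frac M{M-1}<R_*+\frac12. \tag{6}$$

*Proof.* See Appendix B. ∎

These filters depend on neither the signal law nor the SNR. For $M=2$, the gap is at most half a bit. The upper bound also holds for time-varying linear samplers of the same rate. Formula (5) is the replica prediction for a Haar-distributed projection [8], [9], here attained by deterministic time-invariant systems.

## V. Relevant Information Loss: Sparse Signals

For sparse signals, the gap in (6) can be closed at low noise.

**Theorem 3.** *Let the signal be i.i.d. with finite variance. Suppose its law consists of finitely many atoms and an absolutely continuous part of weight $0<d<1/M$. In white Gaussian noise,*
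$$\lim_{\gamma\to\infty}\inf_H\bar L(H)=\lim_{\gamma\to\infty}\big(Mi(\gamma)-R_*\big)=\tfrac12\big[Mh_b(d)-h_b(Md)\big]. \tag{7}$$

*Proof.* See Appendix C. ∎

The limit depends on the signal only through its information dimension $d$. For $M=2$ and $d=1/4$, it is about $0.216$ nats. Without a filter, the loss is $(M-1)i(\gamma)$, which diverges.

## VI. Examples

Consider a train of rare pulses, $S_n=A(B_n-p)$, with i.i.d. Bernoulli($p$) variables $B_n$. Take $\gamma=1$, fix the signal variance $A^2p(1-p)=v$, and put $p=1/(Mu)$ with $u=\sqrt{\log M}$. The Gaussian model assigns the rate $\frac12\log(1+v)$ to every ideal alias-free filter, and no filter can exceed this rate. We show that, as $M\to\infty$,
$$\bar I(\text{ideal low-pass})\to0,\qquad R_*\to\tfrac12\log(1+v).$$

For the low-pass, reveal the number of pulses in consecutive cells of length $m=\lceil M/u\rceil$. These counts have entropy $O(u^{-1}\log u)$ per output sample. Given them, the signal has error covariance $v(I-\Pi)$, where $\Pi$ averages over cells. The time-averaged error spectrum is
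$$v\Big(1-\Big|\frac1m\sum_{k=1}^me^{\mathrm ik\theta}\Big|^2\Big)\le vm^2\theta^2.$$
By concavity of $I(T)$, the band $|\theta|<\pi/M$ contributes at most $\frac v2(\pi m/M)^2$ further nats per output sample. Both contributions vanish.

For the lacunary filters, let $r\le1/M$ and $\mu^2=A^2r\le vu/(1-p)$. Keep only the term $B_0=1$ of the mutual information and apply Jensen's inequality:
$$i(r)\ge p\big[\tfrac12\mu^2-p(e^{\mu^2}-1)\big]\ge(1-o(1))\,vr/2,$$
uniformly in $r$. With $x=Mr$, we have $MD(\frac1M\|r)\ge x-1-\log x$. Minimizing over $x$ in (5) gives $R_*\ge\frac12\log(1+v)-o(1)$.

## VII. Discussion and Outlook

For non-Gaussian signals, the fine structure of a pass-band matters even when second-order statistics cannot detect it. Theorem 1 quantifies this effect for lacunary pass-bands. Theorems 2 and 3 show that, for i.i.d. signals in white noise, other filters can improve on them very little.

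Three questions remain. First, the proof gives no rate of convergence in $K$ and $Q$, and the filters are long. Second, the exact optimum within the interval (6) is not identified at finite SNR. Third, for signals with memory, (4) still involves the rate $F$, and Corollary 1 compares only alias-free filters. Treating filters that superpose aliases would require a matrix-valued version of the argument.

## Appendix A: Proof of Theorem 1

### 1. Reduction to a lattice

By (2), changing the signal by $\delta$ in $L^2$ changes $F(J)$ by at most $\delta\sqrt{\sup J}$. We may therefore assume that $S_n$ is a centered, bounded, Lipschitz function of $\xi_{n-\ell},\dots,\xi_{n+\ell}$.

Place independent copies of this signal on the lines of $\mathbb Z^{1+t}$ parallel to the first axis. By the Gaussian Poincaré inequality, there is a constant $\Lambda$ such that the restriction $S$ to any box $B$ satisfies
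$$\operatorname{Var}u(S)\le\Lambda\,\mathbb E|\nabla u(S)|^2. \tag{8}$$
In particular, $\operatorname{Cov}S\preceq\Lambda I$.

For symbols in $\vartheta=(\theta,\varphi_1,\dots,\varphi_t)$, define $F(J)=\lim I(T_B(J))/|B|$ as all sides of $B$ grow. The inequalities (3) remain valid. We call matrices $T_B$ *$\delta$-close to $J$* if
$$\limsup_B\|T_B-T_B(J)\|_1/|B|\le\delta.$$
We use the standard facts that $T_B(J)T_B(J')$ is $0$-close to $JJ'$ and that $\|T_B(J)\|_1\le|B|\int|J|$.

The following four lemmas are proved in Appendix D. In them, $S$ and $S'$ are independent copies of the signal on $B$, and $n=|B|$.

**Lemma 2.** *Let the symbol $J(\theta,\varphi_1,\dots,\varphi_K)\ge0$ be Lipschitz in $\varphi$, uniformly in $\theta$. Put $J_Q(\theta)=J(\theta,MQ\theta,\dots,MQ^K\theta)$. Then $\int J_Q\to\int J$ and $F(J_Q)\to F(J)$ as $Q\to\infty$.*

**Lemma 3.** *Let $p(\vartheta,\varphi)$ be a real symbol, with mean $\bar p(\vartheta)$ and first Fourier coefficient $\alpha(\vartheta)$ in $\varphi$. Put $G_0=e^{\bar p/2}$ and $G_1=\alpha G_0$. Then $F(e^p)\ge F(e^{\bar p})+\mathcal G$, where*
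$$\mathcal G=\limsup_B\tfrac1nI\big(S;\,T_B(G_0)S'+T_B(G_1)S+Z'\ \big|\ T_B(G_0)S+Z\big).$$
*Moreover, the $\varphi$-mean of $\cosh p$ is at least $(1+|\alpha|^2)\cosh\bar p$.*

**Lemma 4.** *Let $J\ge\eta>0$ and $b\ge1$, and put*
$$\omega(J,\eta)=\eta+\big[2F(J)-F(J+\eta)-F(J-\eta)\big]/\eta.$$
*There is a symbol $0\le\Phi_J\le\Lambda$ such that $\Phi(T_B)$ is $C\omega(J,\eta)$-close to $\Phi_J$ whenever $T_B\succeq0$ is $b\eta^2$-close to $J$. The constant $C$ depends only on $\Lambda$ and $b$. If $J$ does not depend on $\varphi_t$, neither does $\Phi_J$.*

**Lemma 5.** *Let $O$ be an observation of $S$ with SNR matrix $T$. Let $V=GS'+Z$ and $T'=G^\top G$. Suppose that $0<\varepsilon,\eta<1$ and*
$$\|G\|\le b,\quad\|A_1\|\le b\varepsilon,\quad\|A_0\|\le b\varepsilon^{2/3},\quad\|A_0\|_2\le b\varepsilon\sqrt n.$$
*With $\Delta=2A_0^\top A_0+2A_1^\top A_1$, define $k,\delta\ge0$ by*
$$k^2=\frac{\operatorname{tr}[\Phi(T)-\Phi(T+\Delta)]}{\varepsilon^2n},\qquad\delta^2=\frac{\operatorname{tr}[\Phi(T'/(1+2\eta^2))-\Phi(T')]}n.$$
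*For $\tau\in[0,1]$, put $A=A_0+\tau A_1$ and $f(\tau)=I(S;V+AS\mid O)$. Then*
$$\Big|f'(\tau)-\operatorname{tr}\big[A_1^\top(I-G\Phi(T')G^\top)A\,\Phi(T)\big]\Big|\le C\varepsilon^2n(1+k)\Big(\delta+\frac{\varepsilon^{1/3}}{\eta^2}\Big),$$
*where $C$ depends only on $\Lambda$ and $b$.*

Put $\varepsilon=\sqrt{2/K}$ and $x_t=\varepsilon\sum_{s\le t}\cos\varphi_s$. For a bounded function $j(\theta,x)\ge0$ that is even in $\theta$, and a standard Gaussian $\xi$, define
$$c(\rho)=\max_{0\le a\le1}\tfrac12\mathbb E\log\big(1-a+aj(\theta,\xi)/\rho\big),\qquad\mathcal R(j)=\inf_\rho\Big\{F(\rho)+\int c(\rho)\Big\}.$$
The infimum is over positive symbols $\rho(\theta)$ bounded away from zero.

**Proposition 1.** *If $j$ is bounded away from zero and has two uniformly bounded derivatives in $x$, then $F(j(\theta,x_K))\to\mathcal R(j)$ as $K\to\infty$.*

We prove the two inequalities separately. Constants never depend on $t$, $K$, or the box.

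### 2. Lower bound

Choose $P\ge1$ with $2e^{-P}\le j\le e^P/2$, and fix $0<\kappa\le e^{-3P}$. Let $U$ take the values $1\pm\kappa$ with equal probability. Averaging over $U$ and $\varphi_{t+1},\dots,\varphi_K$, define
$$\lambda_t(a,p,x)=\tfrac12\mathbb E\log\Big(1-a+ae^{-p}U\,j\big(\theta,x+\varepsilon\textstyle\sum_{s>t}\cos\varphi_s\big)\Big)$$
and $c_t(p,x)=\max_{a\in[0,1]}\lambda_t(a,p,x)$. For real symbols $p(\theta,\varphi_1,\dots,\varphi_t)$, let
$$W_t(p)=F(e^p)+\int\big[c_t(p,x_t)+\kappa\cosh p\big],\qquad W_t^*=\inf_pW_t(p).$$

For $p\ge P$, we have $c_t=0$. For $p\le-P$, the function $c_t$ is affine in $p$ with slope $-1/2$. By (3), clipping $p$ to $[-P,P]$ therefore does not increase $W_t$.

Jensen's inequality gives $c_K(\log j,x_K)=0$. Together with the central limit theorem, this yields
$$W_K^*\le F(j(\theta,x_K))+\kappa\cosh P,\qquad W_0^*\ge\mathcal R(j)-\kappa-o(1).$$
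Since $K\varepsilon^2=2$ and $\kappa$ is arbitrary, it suffices to prove
$$W_{t+1}^*\ge W_t^*-o(\varepsilon^2)\quad\text{uniformly in }t. \tag{9}$$

We may assume $W_{t+1}^*\le W_t^*$. Choose $|p|\le P$ with $W_{t+1}(p)\le W_{t+1}^*+\varepsilon^3$. Take $\bar p$ and $\alpha$ as in Lemma 3, with $\varphi=\varphi_{t+1}$. Let $a(\vartheta)$ attain the maximum in $c_t(\bar p,x_t)$.

*Step 1: The cost term.* For a symbol $\beta(\vartheta)$ with $|\beta|\le|\alpha|$, write $p=\bar p+u+w$, where $u=2\operatorname{Re}(\beta e^{\mathrm i\varphi})$. Inserting the value $ae^u/(1-a+ae^u)$ in the maximum defining $c_{t+1}$ gives
$$c_{t+1}(p,x_{t+1})\ge\lambda_{t+1}(a,\bar p+w,x_{t+1})-\tfrac12\log(1-a+ae^u).$$

The function $\lambda_{t+1}$ is convex in its second argument, so we bound it by its tangent at $\bar p$. The value at $\bar p$ has $\varphi$-mean $c_t(\bar p,x_t)$. The slope has the form $s_0+s_1\varepsilon\cos\varphi+O(\varepsilon^2)$, with $s_0,s_1$ bounded and independent of $\varphi$. Also, $w$ has mean zero and first Fourier coefficient $\alpha-\beta$. Expanding the logarithm, we obtain
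$$\int c_{t+1}(p)\ge\int c_t(\bar p)-\int\Big[\tfrac12a(1-a)|\beta|^2+C|\beta|^3+C_0\varepsilon|\alpha-\beta|\Big]-C\varepsilon^2\|p-\bar p\|_{L^2}. \tag{10}$$

Use (10) with $\beta=0$, Lemma 3 with $\mathcal G\ge0$, and $\cosh''\ge1$. This gives
$$W_t(\bar p)-W_t^*+\tfrac\kappa2\|p-\bar p\|_{L^2}^2\le C\varepsilon\|p-\bar p\|_{L^2}+\varepsilon^3.$$
Consequently, with constants now depending on $\kappa$,
$$\int|\alpha|^2\le\|p-\bar p\|_{L^2}^2\le C\varepsilon^2,\qquad W_t(\bar p)\le W_t^*+C\varepsilon^2. \tag{11}$$

*Step 2: Near-minimality determines the estimation error.* Since $\mathbb E(Uy-1)^2\ge\kappa^2/2$ for all $y$, the function $\lambda_t$ is uniformly strictly concave in $a$ on bounded ranges of $p$. Its maximizer is thus unique and Lipschitz in $p$.

At an interior maximizer, $\mathbb E(1-a+aY)^{-1}=1$, where $Y=e^{-p}Uj$. It follows that $\partial_pc_t=-a/2$, which also holds when $a\in\{0,1\}$. Put
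$$J=e^{\bar p},\qquad g=(a-2\kappa\sinh\bar p)/J.$$
By (11), every sufficiently small real symbol $v$ satisfies
$$F(J+v)-F(J)\ge\tfrac12\int gv-C\sup|v|^2-C\varepsilon^2. \tag{12}$$

Fix a small $\eta$, and let $\varepsilon\le\eta^2$. Taking $v=\pm\eta$ gives $\omega(J,\eta)\le C\eta$. Next take $v=\eta^2\operatorname{sign}(g-\Phi_J)$. Integrating $\nabla I$ and using Lemma 4 bounds the left side of (12) by $\frac12\int\Phi_Jv+C\eta^3$. Hence $\int|g-\Phi_J|\le C\eta$. For fixed $b$ and small $\eta$, we have shown that, once $\varepsilon\le\eta^2$,
$$T_B\text{ is }b\eta^2\text{-close to }J\quad\Longrightarrow\quad\Phi(T_B)\text{ is }C\eta\text{-close to }g. \tag{13}$$

*Step 3: The information gain.* Put $b_0=C_0/\kappa$ and
$$E_1=\{|\alpha|\le b_0\varepsilon\},\quad E_0=\{b_0\varepsilon<|\alpha|\le\varepsilon^{2/3}\},\quad E=E_0\cup E_1,\quad\beta=\alpha1_{E_1}.$$
By (11), the complement of $E$ has measure $O(\varepsilon^{2/3})$. We claim that
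$$\mathcal G\ge\tfrac12\int|\beta|^2Jg(1-Jg)-o(\varepsilon^2). \tag{14}$$

In the definition of $\mathcal G$, multiply the output by the contraction $T_B(1_E)$ and add noise to make its noise white again. Also condition on a further observation of $S$ with SNR matrix $sI$. Neither operation increases the information. Up to $o(n)$, by (1), the result is $f(1)$ in Lemma 5, with
$$T=T_B(G_0)^2+sI,\quad G=T_B(G_01_E),\quad A_i=T_B(G_11_{E_i}).$$

Fix a small $\sigma>0$, and put $T_0=T_B(G_0)^2$. Then
$$\int_0^{\sigma^2}\operatorname{tr}\big[\Phi(T_0+sI)-\Phi(T_0+sI+\Delta)\big]\,ds\le2\big[I(T_0+\Delta)-I(T_0)\big]\le C\varepsilon^2n.$$
We can therefore choose $s\in[0,\sigma^2]$, depending on $B$, with $k\le C/\sigma$.

For large boxes and small $\varepsilon$, (13) gives $\delta\le C\sqrt\eta$. Applied at the scales $\eta\le\sigma$ and $\sigma$, it also puts both $\Phi(T')$ and $\Phi(T)$ within $C\sqrt{\sigma n}$ of $T_B(g)$ in Hilbert–Schmidt norm. Replacing them by $T_B(g)$ changes the trace in Lemma 5 by at most $C\sqrt\sigma\,\varepsilon^2n$.

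Since $E_0$ and $E_1$ are disjoint, the resulting trace divided by $n$ tends to $\tau\int|\beta|^2Jg(1-Jg)$. Integrating over $\tau$ and using $f(0)\ge0$ proves (14) with an error of at most
$$C\varepsilon^2\Big[\sqrt\sigma+\sigma^{-1}\big(\sqrt\eta+\varepsilon^{1/3}\eta^{-2}\big)\Big].$$
Letting $\varepsilon$, then $\eta$, then $\sigma$ tend to zero proves the claim.

*Step 4: Combining the terms.* Add (10), (14), and the two inequalities of Lemma 3.

Outside $E_1$, we have $C_0\varepsilon|\alpha|\le\kappa|\alpha|^2$, which is absorbed by the term $\kappa|\alpha|^2\cosh\bar p$. On $E_1$, the coefficient of $|\alpha|^2$ is
$$\tfrac12\big[Jg(1-Jg)-a(1-a)\big]+\kappa\cosh\bar p\ \ge\ \kappa e^{-|\bar p|}-2\kappa^2\sinh^2\bar p\ \ge\ 0,$$
by the choice of $\kappa$. The remaining terms of (10) are $O(\varepsilon^3)$. Thus $W_{t+1}(p)\ge W_t(\bar p)-o(\varepsilon^2)$, which proves (9).

### 3. Upper bound

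For $\nu\ge0$, put $\rho_\nu=1/\mathbb E(\nu+j(\theta,\xi))^{-1}-\nu$. As $\nu$ runs from $0$ to $\infty$, this moves continuously from the harmonic mean of $j$ to its arithmetic mean, which it approaches within $O(1/\nu)$.

Above the arithmetic mean, $c=0$. Below the harmonic mean, $c(\rho)=\frac12\mathbb E\log(j/\rho)$. By (3) and truncation of $\nu$, the infimum defining $\mathcal R(j)$ may be restricted to $\rho=\rho_\nu$, with $\nu(\theta)\ge0$ a symbol. The choice $a=\rho/(\nu+\rho)$ gives
$$\tfrac12\mathbb E\log\frac{\nu+j}{\nu+\rho}\le c(\rho). \tag{15}$$

Fix such a $\nu$, and define
$$g_t=\mathbb E\big[(\nu+j(\theta,x_K))^{-1}\mid\theta,\varphi_1,\dots,\varphi_t\big],\qquad J_t=1/g_t-\nu.$$
Then $\inf j\le J_t\le\sup j$, $J_K=j(\theta,x_K)$, and $J_0\to\rho$ uniformly. Since $g_t$ is a martingale, Taylor expansion in $\varphi=\varphi_{t+1}$ gives
$$J_{t+1}=J_t+\varepsilon v\cos\varphi+\varepsilon^2w,\qquad\bar w=\tfrac12v^2g_t+O(\varepsilon),$$
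with $v(\vartheta)$ and $w(\vartheta,\varphi)$ bounded. The same expansion gives
$$\tfrac12\int\log\frac{g_t}{g_{t+1}}=\frac{\varepsilon^2}8\int v^2g_t^2+O(\varepsilon^3). \tag{16}$$

Fix $0<\sigma<1$, take $s\in[0,\sigma]$, and put $J=J_t+s$. Split a box into its even and odd layers in the last direction. The halves carry independent copies $S,S'$ of the signal, each indexed by a box $B$ with $n$ sites. The Toeplitz matrix of $J_{t+1}+s$ becomes
$$\begin{pmatrix}D&\Gamma^\top\\ \Gamma&D\end{pmatrix}.$$
Here $D-T_B(J)$ is Toeplitz with a symbol of size $O(\varepsilon^2)$ and $\varphi$-mean $\varepsilon^2\bar w$. Up to $O(\varepsilon^2)$ in operator norm, $\Gamma$ is Toeplitz with symbol $\varepsilon v(1+e^{\mathrm i\varphi})/2$.

This block matrix is the SNR matrix of the pair $(O,V+A_1S)$ in Lemma 5, for
$$G=D^{1/2},\quad A_0=0,\quad A_1=D^{-1/2}\Gamma,\quad T=D-\Gamma^\top D^{-1}\Gamma.$$
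Its mutual information is therefore $I(T)+I(D)+f(1)$, and $f(0)=0$.

Write $\Phi=T_B(\Phi_J)$ and $\omega=\omega(J,\eta)$, where $\varepsilon\le\eta\le\inf j$ and $\eta<1$. Lemmas 4 and 5 give
$$I(T)+I(D)-2I(T_B(J))\approx\operatorname{tr}\Phi(D-T_B(J))-\tfrac12\operatorname{tr}\Phi\Gamma^\top D^{-1}\Gamma,$$
$$f(1)\approx\tfrac12\operatorname{tr}\Gamma^\top(D^{-1}-\Phi)\Gamma\Phi.$$
For large boxes, both errors are at most $C\varepsilon^2n(1+k)(\sqrt\omega+\varepsilon^{1/3}\eta^{-2})$. The terms containing $D^{-1}$ cancel. After division by $2n$, the remaining terms tend to
$$\frac{\varepsilon^2}8\int v^2(2g_t\Phi_J-\Phi_J^2)+O(\varepsilon^3)\le\frac{\varepsilon^2}8\int v^2g_t^2+O(\varepsilon^3). \tag{17}$$

We now average the errors over $s$. As a function of $s$, the matrix $T=T_s$ satisfies $T_{s+u}\succeq T_s+uI$. Since $\Delta\preceq C\varepsilon^2I$ and $\operatorname{tr}\Phi(T_s)/n$ is bounded and monotone, $\int_0^\sigma k^2\,ds\le C$. Telescoping the second difference and using (1) gives $\int_0^\sigma\omega\,ds\le C\eta$.

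By Fatou's lemma and Cauchy–Schwarz, the averaged error per site is at most $C\varepsilon^2(\sqrt\eta+\varepsilon^{1/3}\eta^{-2})/\sigma$. Sum (17) over $t$ and use (16). Letting $K\to\infty$, then $\eta\to0$, then $\sigma\to0$ gives
$$\limsup_KF(J_K)\le F(\rho)+\tfrac12\int\mathbb E\log\frac{\nu+j}{\nu+\rho}.$$
Together with (15), this proves Proposition 1. ∎

### 4. Ideal pass-bands

The functional $\mathcal R$ is continuous in $\int\mathbb E|j-j'|$ on uniformly bounded sets. Indeed, imposing $\rho\ge\rho_0$ changes it by $O(\rho_0)$. Imposing also $a\le1-a_0$ changes it by $O(a_0\log(1/\rho_0))$, by concavity in $a$. The restricted functional is Lipschitz in $j$.

Now take
$$j(\theta,x)=\gamma(\theta)\,1\{q_-(\theta)\le\Psi(x)<q_-(\theta)+q(\theta)\}.$$
Smooth the indicator at scale $\delta$ in $\Psi(x)$ and add $\delta$. The resulting $j_\delta$ satisfies the hypotheses of Proposition 1. The difference $|j-j_\delta|$ has a majorant that is uniformly Lipschitz in $x$ and has mean $O(\delta)$. By (1), Lemma 2, and the central limit theorem,
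$$\limsup_K\limsup_Q|F(\gamma H_{K,Q})-\mathcal R(j_\delta)|\le C\delta.$$

For this $j$ and $\rho=r\gamma$, the maximum defining $c$ is attained at $a=(q-r)/(1-r)$ if $r<q$, and at $a=0$ otherwise. Hence $c=\frac12D(q\|r)1\{r<q\}$. Replacing $r$ by $\min(r,q)$ in one direction, and by $\max(r,r_0)$ with $r_0\to0$ in the other, shows that $M\mathcal R(j)=R(q)$. Let $\delta\to0$ and apply Lemma 1. ∎

## Appendix B: Proof of Theorem 2

In (4), we may assume that $r\le q=1/M$ and that $r$ is bounded away from zero. For i.i.d. signals, the bound of [13] states that $F(r\gamma)\ge i(\bar r\gamma)$, where $\bar r$ is the geometric mean of $r$. Since $D(q\|r)$ is convex in $\log r$, a constant $r$ is optimal. This proves (5).

Now let $H$ be arbitrary. Revealing the signal and the noise outside $\{1,\dots,nM\}$ can only increase $I(S_1^{nM};Y_1^n)$, because they are independent of the samples inside. The outputs then reduce to $n$ linear functions of $X_1^{nM}$. Hence
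$$I(S_1^{nM};Y_1^n)\le I(\gamma\Pi) \tag{18}$$
for some orthogonal projection $\Pi$ of rank $n$ in $\mathbb R^{nM}$.

For $0<r<1$, we have $\gamma\Pi\preceq r\gamma I+(1-r)\gamma\Pi$. The observation with SNR matrix $r\gamma I$ leaves the error covariance $\operatorname{mmse}(r\gamma)I$. The Gaussian entropy bound for the remaining observation gives
$$\tfrac1nI(\gamma\Pi)\le Mi(r\gamma)+\tfrac12\log\big(1+(1-r)\gamma\operatorname{mmse}(r\gamma)\big).$$

The theorem is trivial for a constant signal. Otherwise, a minimizer in (5) is interior and satisfies
$$\gamma\operatorname{mmse}(r\gamma)=\frac{q-r}{r(1-r)}.$$
At this $r$, the last bound equals
$$Mi(r\gamma)+\tfrac12\log\frac qr=R_*+\frac{M-1}2\log\frac{1-r}{1-q}.$$
This proves (6). ∎

## Appendix C: Proof of Theorem 3

For a mixture of a discrete law and an absolutely continuous part of weight $d$, Wu and Verdú [22] proved that $\rho\operatorname{mmse}(\rho)\to d$ as $\rho\to\infty$. Thus, locally uniformly in $r\in(0,1]$,
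$$i(\gamma)-i(r\gamma)\to\tfrac d2\log\tfrac1r. \tag{19}$$
For $d<d'<q=1/M$, the same difference is at most $\frac{d'}2\log\frac1r+C$ for all $r$ and $\gamma$. Since $D(q\|r)\ge q\log\frac1r-\log2$, small values of $r$ do not affect (5). Therefore
$$Mi(\gamma)-R_*\to\frac M2\max_r\Big\{d\log\frac1r-D(q\|r)\Big\}.$$
The maximizer is $r=(q-d)/(1-d)$, and the value is the right side of (7).

For the converse, start from (18). Label each sample by its atom, or by $*$ if it comes from the continuous part. Let $v$ be the set of indices labelled $*$.

Reveal an observation with SNR matrix $r\gamma I$, and then the labels. The labels add $o_\gamma(1)$ nats per sample, where $o_\gamma(1)\to0$ as $\gamma\to\infty$ for fixed $r$, because they are a finite-valued function of the signal. The remaining error is supported on $v$ and has covariance at most $I/(r\gamma)$. Hence
$$I(\gamma\Pi)\le nM\big[i(r\gamma)+o_\gamma(1)\big]+\tfrac12\mathbb E\log\det(I+\Pi_{vv}/r).$$

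For $z>0$, expansion in principal minors gives
$$\mathbb E\big[z^{|v|}\det(I+\Pi_{vv}/r)\big]=\det\big((1-d+dz)I+(dz/r)\Pi\big).$$
As in finite free convolution [23], this expectation depends only on the spectrum of $\Pi$. Put $z=ry$ and apply Jensen's inequality:
$$\tfrac1n\mathbb E\log\det(I+\Pi_{vv}/r)\le Md\log\frac1{ry}+(M-1)\log(1-d+dry)+\log(1-d+dry+dy).$$

All these bounds are uniform in $H$. Use (19), and then let $r\to0$:
$$\liminf_{\gamma\to\infty}\inf_H\bar L(H)\ge\tfrac12\big[Md\log y-(M-1)\log(1-d)-\log(1-d+dy)\big].$$
The choice $y=M(1-d)/(1-Md)$ gives (7). ∎

## Appendix D: Auxiliary Results

### 1. Proof of Lemma 1

First take a signal as in Appendix A.1, on a lattice of any dimension. Cut $B$ into cubes of side $m$, and remove the last $2\ell$ layers of each cube along the signal axis. Let $T_B^{(m)}$ retain only those entries of $T_B(J)$ that join two sites of the same trimmed complete cube.

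This matrix is positive semidefinite. By Parseval's identity, it is $\delta_m$-close to $J$, with $\delta_m\to0$. The trimmed cubes carry i.i.d. vectors, so $I(T_B^{(m)})/|B|$ converges. By (1), $F(J)$ exists. General signals follow from (2).

For $H=1_A$, write
$$Y_1^n=H_nS_1^{nM}+e+\text{noise},$$
where $e$ comes from the signal outside the window. We have $\mathbb E|e|^2=o(n)$ for finitely dependent signals, and hence in general by $L^2$ approximation. The noise covariance $\Sigma_n$ is Toeplitz, with a symbol bounded and bounded away from zero. By (2), deleting $e$ changes both $h(Y_1^n)$ and $h(Y_1^n\mid S_1^{nM})$ by $o(n)$.

Exactly one alias passes, so the SNR matrix $H_n^\top\Sigma_n^{-1}H_n$ is $0$-close to $\gamma1_A$. This gives $\bar I(1_A)=MF(\gamma1_A)$. In the same way, the full input has rate $MF(\gamma)$.

Finally, the Fejér means of $1_A$ are FIR filters. They are nonnegative and sum to one over the aliases, so their output noise spectra are uniformly bounded away from zero. They converge to $1_A$ boundedly and in $L^2$. Their SNR matrices, and hence their rates, therefore converge to those of $1_A$. ∎

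### 2. Proof of Lemma 2

Approximate $J$ uniformly by trigonometric polynomials in $\varphi$ with coefficients depending on $\theta$. The Riemann–Lebesgue lemma then gives $\int J_Q\to\int J$. Apply this also to $|J-J'|$, where $J'$ is a Fejér mean of $J$ in all variables. By (1), it remains to treat nonnegative trigonometric polynomials.

Write the integers of a long interval as $n_0+M\sum_{s=1}^Kn_sQ^s$, where $0\le n_0<MQ$ and $0\le n_s<Q$ for $0<s<K$. This identifies the interval with a box. Delete the sites within a fixed distance of its boundary, chosen larger than both $2\ell$ and the degree of $J$. They form a fraction $O(1/Q)$ of all sites.

On the remaining sites, the Toeplitz matrices of $J_Q$ and $J$ coincide, and the two signals have the same law. The claim follows from (1). ∎

### 3. Proof of Lemma 3

Let $\hat p_m$ be the Fourier coefficients of $p$ in $\varphi$. The outer function
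$$G(z)=\exp\Big(\bar p/2+\sum_{m\ge1}\hat p_mz^m\Big)=G_0+G_1z+\cdots$$
satisfies $|G(e^{\mathrm i\varphi})|^2=e^p$. Parseval's identity, applied for $p$ and for $-p$, gives the bound on $\cosh p$.

On $B\times\{1,\dots,m\}$, the SNR matrix of the observation $U=T(G)S+Z$ is $0$-close to $e^p$. The matrix $T(G)$ is block lower triangular in the layer index. Abbreviate $T_B(G_i)$ by $G_i$. For $i\ge2$,
$$h(U_i\mid U_{<i})\ge h(U_i\mid U_{<i},S_{<i-1})=h(G_0S_i+G_1S_{i-1}+Z_i\mid G_0S_{i-1}+Z_{i-1}).$$
The last entropy equals $h(G_0S_i+Z_i)$ plus the conditional information in the definition of $\mathcal G$. Subtract $h(Z_i)$, sum over $i$, and pass to the limit. ∎

### 4. Proof of Lemma 4

Let $T\succeq0$ be $3b\eta^2$-close to $J$, and put $D=\min(T,\eta)$ by spectral calculus. Since $T_B(J)\succeq\eta I$, we have $\operatorname{tr}(\eta I-D)\le(3b\eta^2+o(1))n$. Concavity gives
$$I(T+\eta I)-I(T)\le\tfrac\eta2\operatorname{tr}\Phi(T),\qquad\tfrac12\operatorname{tr}\Phi(T)D\le I(T)-I(T-D).$$
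By (1), every limit point of $\operatorname{tr}\Phi(T)/n$ therefore lies between
$$2\,\frac{F(J+\eta)-F(J)}\eta-C\eta\qquad\text{and}\qquad2\,\frac{F(J)-F(J-\eta)}\eta+C\eta.$$

If $T$ and $T'$ are $b\eta^2$-close to $J$, then $T''=T+|T'-T|$ dominates both and is $3b\eta^2$-close to $J$. By monotonicity of $\Phi$,
$$\|\Phi(T)-\Phi(T')\|_1\le\operatorname{tr}\big[\Phi(T)+\Phi(T')-2\Phi(T'')\big]\le(C\omega+o(1))n. \tag{20}$$

Take $T'=T_B^{(m)}$ from the proof of Lemma 1, with $m$ so large that $\delta_m\le\eta^2$ and $\ell/m\le\eta$. Outside a fraction $O(\eta)$ of its rows and columns, $\Phi(T')$ is block diagonal with identical blocks.

Average this block-diagonal matrix over all positions of the grid of cubes. Up to boundary terms, the result is a Toeplitz matrix with a symbol $0\le\Phi_J\le\Lambda$. Averaging (20) proves the estimate. If $J$ does not depend on $\varphi_t$, different layers do not interact, so $\Phi_J$ does not depend on $\varphi_t$. ∎

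### 5. Proof of Lemma 5

Put $X=GS'$, $Y=V+AS$, and $m(V)=\mathbb E[X\mid V]$. Let
$$e=S-\mathbb E[S\mid O],\qquad e_\tau=S-\mathbb E[S\mid O,Y].$$
The gradient formula for the joint channel [19] gives $f'(\tau)=\mathbb E\langle X+AS,A_1e_\tau\rangle$. Since $e_\tau$ is a function of $(S,O,V)$,
$$f'(\tau)=\mathbb E\langle m(V)+AS,A_1e_\tau\rangle. \tag{21}$$
Revealing $S'$ and using $A^\top A\preceq\Delta$ shows that
$$\mathbb E|e_\tau-e|^2\le k^2\varepsilon^2n. \tag{22}$$

*A smooth substitute for $m$.* Put $Y'=Y+\eta Z'$ and $\psi_0(Y')=\mathbb E[X\mid Y']$. Consider the mutual informations of $X$ and of $X+AS$ as functions of a scalar SNR in $[0,1]$. They are concave, and by (2) they differ by at most $C\varepsilon n$. Comparing their slopes between $(1+2\eta^2)^{-1}$ and $(1+\eta^2)^{-1}$, and using $\mathbb E|AS|^2\le C\varepsilon^2n$, gives
$$\operatorname{mmse}(X\mid Y')\le\operatorname{mmse}\big(X\mid X+\sqrt{1+2\eta^2}\,Z\big)+C\varepsilon n/\eta^2.$$

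The vector $Y'$ is $V$ plus independent noise. Hence $\mathbb E|\psi_0(Y')-m(V)|^2$ equals the difference of the two estimation errors for $X$. With $\psi(y)=\mathbb E\psi_0(y+\eta Z')$, Jensen's inequality gives
$$\mathbb E|\psi(Y)-m(V)|^2\le C(\delta^2+\varepsilon/\eta^2)n. \tag{23}$$
Bessel's inequality for the Hermite expansion of $\psi_0(y+\eta Z')$ gives
$$\eta^2\,\mathbb E\|\nabla\psi(Y)\|_2^2+\tfrac12\eta^4\,\mathbb E\|\nabla^2\psi(Y)\|_2^2\le\mathbb E|X|^2\le Cn. \tag{24}$$

*Linearization.* Write
$$\psi(Y)=\bar\psi(V)+\Xi(V)AS+\zeta,$$
where $\bar\psi=\mathbb E[\psi(Y)\mid V]$ and $\Xi=\mathbb E[\nabla\psi(Y)\mid V]$. Given $V$, the remainder $\zeta$ is centered and has gradient $(\nabla\psi(Y)-\Xi)A$ in $S$. Apply (8) to $\zeta$ and then to $\nabla\psi(Y)$. With (24), this yields
$$\mathbb E|\zeta|^2\le\Lambda^2\|A\|^4\,\mathbb E\|\nabla^2\psi(Y)\|_2^2\le C\varepsilon^{8/3}n/\eta^4.$$
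Also, $\mathbb E|(I-\Xi)AS|^2\le C\varepsilon^{4/3}n/\eta^2$, and $m-\bar\psi$ obeys the bound (23).

Since $\psi(Y)$ is orthogonal to $A_1e_\tau$, (21) becomes
$$f'(\tau)=\mathbb E\big\langle(I-\Xi)AS-\zeta+(m-\bar\psi)(V),\ A_1e_\tau\big\rangle.$$
By (22), replacing $e_\tau$ by $e$ costs at most $C\varepsilon^2nk(\delta+\varepsilon^{1/3}\eta^{-2})$. After this replacement, the term $m-\bar\psi$ contributes zero, because $V$ is independent of $(S,O)$. The term $\zeta$ contributes at most $C\varepsilon^{7/3}n/\eta^2$. What remains is
$$\operatorname{tr}\big[A_1^\top(I-\mathbb E\Xi)A\,\Phi(T)\big].$$

Finally, Gaussian integration by parts gives $\mathbb E\Xi=\mathbb E[\psi(Y)Z^\top]$ and $G\Phi(T')G^\top=\mathbb E[m(V)Z^\top]$. By Bessel's inequality, the squared Hilbert–Schmidt distance between these matrices is at most the left side of (23). Since $\|A\Phi(T)A_1^\top\|_2\le C\varepsilon^2\sqrt n$, replacing $\mathbb E\Xi$ by $G\Phi(T')G^\top$ stays within the stated error. ∎
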